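# Stochastic Proximal Iteration: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryu and Boyd showed that stochastic proximal iteration (SPI) converges at the rate of stochastic gradient descent (SGD), even when each random function has curvature in only a few directions. We give a short proof of their theorem, consisting of a two-line inequality and one induction. It uses no contraction estimate, matrix inverse, or Moreau envelope, and it handles the three step size regimes of the theorem at once. The argument also yields the $\mathcal O(1/k)$ rate above half of the original step size threshold, which is best possible. We recover the non-asymptotic bounds of Ryu and Boyd as well.

**Contents.** 1 Introduction · 2 Problem Setup and Algorithm · 3 Analysis Preliminaries · 4 Asymptotic Analysis · 5 Non-Asymptotic Analysis · 6 Conclusion and Further Directions · A Main results · B Non-asymptotic results · C Counter example

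## 1 Introduction

Suppose we wish to minimize $F(x)=\mathbf E f(x)$ and can observe independent samples $f_1,f_2,\ldots$ of the random convex function $f$. SPI takes one proximal step on each sample. The main theorem of Ryu and Boyd [RB14, Theorem 4] bounds its mean squared error when the samples are strongly convex only on average.

The difficulty is that the step is implicit. It sees the curvature of $f_k$ at the new iterate, which depends on $f_k$, so this curvature cannot be averaged directly. One remedy is to estimate the contraction factor of the random proximal mapping. Another is to work with function values. Is either needed?

In this paper, we show that a tangent line suffices. Monotonicity supplies a convex quadratic at the new iterate, and we replace it by its tangent at the old one. Section 2 gives the setting and discusses earlier proofs, and Section 3 states the resulting inequality.

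This inequality has twice the drift that the theorem requires, and the slack removes the usual case analysis. We state the rates in Section 4, treat the non-asymptotic bounds in Section 5, and conclude in Section 6.

**Note.** The proofs are in the appendices. Section A contains the whole proof of the main theorem, and no result of [RB14] is used anywhere.

## 2 Problem Setup and Algorithm

### 2.1 Notation and Terminology

Functions on $\mathbf R^n$ are closed, proper, and convex. Norms are Euclidean for vectors and spectral for matrices. For $\alpha>0$, the proximal mapping is

$$T_{\alpha f}x=\operatorname*{arg\,min}_y\left\{\alpha f(y)+\tfrac12\|y-x\|^2\right\},$$

and we write $Tx$ when $\alpha$ and $f$ are clear. The point $Tx$ is characterized by

$$(x-Tx)/\alpha\in\partial f(Tx).\tag{1}$$

If the domain of $f$ has empty interior, gradients are taken within its affine hull.

The symbol $\mathcal O$ denotes an upper bound. (The appendix of [RB14] defines it by a nonzero limit. However, only upper bounds are proved there, and the two-sided reading fails for a noiseless iteration started at the solution.)

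### 2.2 Random Function Oracle Model

The functions $f_k$ are i.i.d. copies of $f$, and $x^\star$ is a minimizer of $F=\mathbf Ef$ with $F(x^\star)$ finite. Each sample comes with a matrix $M_k$ and a subgradient $g_k\in\partial f_k(x^\star)$, which appear only in the analysis. The triples $(f_k,M_k,g_k)$ are i.i.d. copies of $(f,M,g)$. We adopt the usual convention that these objects and the iterates are measurable; see [RW98, Chapter 14].

### 2.3 Stochastic Proximal Iteration

Given a fixed $x_0\in\mathbf R^n$ and step sizes $\alpha_k>0$, SPI is the iteration

$$x_k=T_{\alpha_kf_k}x_{k-1}.$$

Throughout, we write $d_k=\mathbf E\|x_k-x^\star\|^2$.

The original analysis [RB14] compares $T_{\alpha f}$ with the proximal mapping of a quadratic model, expands the contraction factor in $\alpha$, splits a cross term into four parts, and uses a separate first-moment bound. Eisenmann, Stillfjord, and Williamson [ESW22] streamline this route and carry it to Hilbert space.

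When all samples are strongly convex with a common modulus, very short proofs are known [KJ23, RSD24, SCR24]. That hypothesis excludes losses such as $(\omega^Tx-b)^2$, so these proofs do not cover the theorem.

The closest work is that of Asi and Duchi [AD19, Lemma 5.1] and Pătraşcu [Pat21, Lemma 2.8, Theorems 2.9 and 4.2]. They obtain one-step estimates under the curvature assumption of [RB14], and the removal of smoothness is due to them. Their arguments use function values and a damped curvature matrix that depends on the step size. In [Pat21], this is $M/\lambda_{\max}(I+\alpha M)$, obtained from the Moreau envelope.

For smooth functions, one can also combine the inequality [AD19, Lemma 3.4] with the SGD analysis of Bach and Moulines [BM11]. We compare with this route in Section 4.2.

## 3 Analysis Preliminaries

### 3.1 Restricted Strong Convexity

Let $M$ be symmetric positive semidefinite. Following [RB14], we call $M$ a *restricted strong convexity matrix* of $f$ if

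$$f(y)\ge f(x)+h^T(y-x)+\tfrac12(y-x)^TM(y-x)$$

for all $x,y\in\mathbf{dom}f$ and $h\in\partial f(x)$. The zero matrix always qualifies. Exchanging $x$ and $y$ and adding gives

$$(h-h')^T(x-y)\ge(x-y)^TM(x-y),\qquad h\in\partial f(x),\quad h'\in\partial f(y).\tag{2}$$

This is the only consequence of the definition that we use. We write $\lambda=\lambda_{\min}(\mathbf EM)$.

### 3.2 A One-Step Inequality

**Lemma 1.** *Let $f$ have restricted strong convexity matrix $M$, and let $g\in\partial f(x^\star)$. For any $\alpha>0$ and $x\in\mathbf R^n$, with $u=x-x^\star$,*

$$\|T_{\alpha f}x-x^\star\|^2\le\|u\|^2-2\alpha\,(g^Tu+u^TMu)+\alpha^2\|g+2Mu\|^2.$$

The right side involves only the old iterate, so we can average it just as in the analysis of SGD.

The case $M=0$ is known; see [ESW22, (3.1)] and the proof of [AD19, Theorem 1]. Our proof completes a square in the same way as [AD19, Lemma 3.4], but it linearizes the quadratic supplied by (2) instead of $f$. We are not aware of an earlier statement of the lemma for general $M$.

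## 4 Asymptotic Analysis

### 4.1 Rate of Convergence

The following is the main theorem of [RB14] (Theorem 4 there, and Theorem 15 in its appendix).

**Theorem 1** (Ryu and Boyd)**.** *Assume that:*

- *the random functions share a closed domain $D$, and at each given point they are almost surely twice continuously differentiable,*
- *they have restricted strong convexity matrices with $\mathbf EM$ finite and $\lambda>0$,*
- *$\nabla f$ is $\widetilde L$-Lipschitz on $D$, with $\mathbf E\widetilde L^2<\infty$,*
- *the minimum-norm subgradient $g$ at $x^\star$ satisfies $\mathbf E\|g\|^2<\infty$,*
- *$x^\star$ lies in the relative interior of $D$.*

*Then the step sizes $\alpha_k=C/k$ give*

$$\mathbf E\|x_k-x^\star\|^2=\begin{cases}\mathcal O(1/k)&\text{if }C\lambda>1\\ \mathcal O(\log k/k)&\text{if }C\lambda=1\\ \mathcal O(1/k^{C\lambda})&\text{if }C\lambda<1.\end{cases}$$

It is easier to prove a stronger statement.

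**Theorem 2.** *Assume that:*

- *the random functions have restricted strong convexity matrices with $\mathbf EM$ finite and $\lambda>0$,*
- *some $g\in\partial f(x^\star)$ satisfies $\mathbf Eg=0$ and $\sigma^2=\mathbf E\|g\|^2<\infty$.*

*Then the step sizes $\alpha_k=C/k$ give*

$$\mathbf E\|x_k-x^\star\|^2=\mathcal O(1/k^p)\qquad\text{for every }p\in(0,1]\text{ with }p<2C\lambda.$$

In particular, the rate is $\mathcal O(1/k)$ as soon as $C\lambda>1/2$. This threshold is familiar from SGD [NJLS09], and it cannot be lowered (*cf.* Section C).

### 4.2 Proof Outline and Remarks

Averaging Lemma 1 gives

$$d_k\le\big(1-2\lambda\alpha_k+\mathcal O(\alpha_k^2)\big)d_{k-1}+\mathcal O(\alpha_k^2).$$

Theorem 2 follows by a classical induction, of the kind used in [Chu54, NJLS09]. Theorem 1 is the case $p=\min\{1,C\lambda\}$, and its smoothness and domain assumptions serve only to verify $\mathbf Eg=0$.

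The factor $2$ is what keeps the argument short. The route through [AD19, Lemma 3.4] has $f(x)-f(x^\star)$ in place of $g^Tu+u^TMu$. It needs quadratic growth of $F$ and a growth bound on $\nabla f(x)$, and it gives the drift $\lambda\alpha_k$. With that drift, the rates for $C\lambda\le1$ are borderline for the recursion, which must then be unrolled and summed by cases. With drift $2\lambda\alpha_k$, every rate in Theorem 1 holds with room to spare, and lower-order terms can simply be absorbed.

## 5 Non-Asymptotic Analysis

### 5.1 An Explicit Bound

The constants in SGD bounds can be exponentially large in $C$ [BM11]. Our proof gives polynomial constants for SPI.

**Theorem 3.** *In the setting of Theorem 2, assume $\|M\|\le R$ and $C\lambda\ge1$. Then for all $k\ge0$,*

$$\mathbf E\|x_k-x^\star\|^2\le\left\lceil\frac{16CR^2}{\lambda}\right\rceil\frac{\|x_0-x^\star\|^2+2\sigma^2C^2}{k+1}.$$

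An unbounded $M$ can first be truncated, as in Section A.

### 5.2 Stability and the Noise Dominated Region

The first-moment bounds of [RB14] rest on a contraction theorem [RB14, Theorems 1 and 10], proved there by interpolating with auxiliary quadratics. It also follows directly from (2).

**Lemma 2.** *If $f$ satisfies (2), then for all $x,y\in\mathbf R^n$,*

$$\|T_{\alpha f}x-T_{\alpha f}y\|^2\le\|x-y\|\,\|(I+\alpha M)^{-1}(x-y)\|.$$

*Hence, for random $f$, we have $\mathbf E\|T_{\alpha f}x-T_{\alpha f}y\|^2\le\gamma(\alpha)\|x-y\|^2$, where $\gamma^2(\alpha)=\lambda_{\max}\big(\mathbf E(I+\alpha M)^{-2}\big)$.*

The form in [RB14] concerns $f=\breve f+r$, with $r$ convex and $\breve f$ a convex quadratic with Hessian $M$. Such an $f$ satisfies (2), and $T_{\breve f}x-T_{\breve f}y=(I+M)^{-1}(x-y)$, so that form is the case $\alpha=1$.

**Theorem 4** (Ryu and Boyd)**.** *Assume some $g\in\partial f(x^\star)$ satisfies $\sigma_1=\mathbf E\|g\|<\infty$. Then*

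$$\mathbf E\|x_k-x^\star\|\le\|x_0-x^\star\|+\sigma_1\sum_{i=1}^k\alpha_i.$$

*If also $\lambda>0$ and $\alpha_k=\alpha$, then $\gamma(\alpha)<1$ and*

$$\mathbf E\|x_k-x^\star\|\le\gamma^{k/2}(\alpha)\|x_0-x^\star\|+\frac{\alpha\sigma_1}{1-\gamma^{1/2}(\alpha)}.$$

The second bound is [RB14, Theorem 7]. The first gives [RB14, Theorem 6] on choosing the minimizer $x^\star$ nearest to $x_0$.

## 6 Conclusion and Further Directions

After one linearization, SPI can be analyzed like SGD. The proof of Theorem 2 uses only (1) and (2), the latter with $y=x^\star$. It therefore applies unchanged to resolvents of random maximal monotone operators that satisfy (2) at $x^\star$.

Any convex lower bound could replace the quadratic in Lemma 1. It would be interesting to see which rates follow from weaker growth conditions.

# Appendices

## A Main results

**Proof of Lemma 1.** Let $v=Tx-x^\star$ and $h=(x-Tx)/\alpha$. Then $u=v+\alpha h$, and $h\in\partial f(Tx)$ by (1). Let $q(y)=g^Ty+y^TMy$ and $s=\nabla q(u)=g+2Mu$. By (2) and then the convexity of $q$,

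$$h^Tv\ \ge\ q(v)\ \ge\ q(u)-\alpha s^Th.$$

Since $\|h\|^2-2s^Th\ge-\|s\|^2$, we conclude

$$\|u\|^2=\|v\|^2+2\alpha h^Tv+\alpha^2\|h\|^2\ \ge\ \|v\|^2+2\alpha q(u)-\alpha^2\|s\|^2.\qquad\square$$

**Proof of Theorem 2.** We may assume $\|M\|\le R$ for a constant $R$. Indeed, replacing $M$ by $0$ when $\|M\|>R$ preserves (2), and for large $R$ it preserves $p<2C\lambda$, by dominated convergence.

Apply Lemma 1 at $x_{k-1}$, which is independent of the $k$th sample. Using $\mathbf Eg=0$ and $\|g+2Mu\|^2\le2\|g\|^2+8R^2\|u\|^2$, we get

$$d_k\le(1-2\lambda\alpha_k+8R^2\alpha_k^2)\,d_{k-1}+2\sigma^2\alpha_k^2.\tag{3}$$

In particular, every $d_k$ is finite. Fix $c$ with $p<c<2C\lambda$, and let $b=2\sigma^2C^2$. By (3), there is an integer $K\ge c$ such that

$$d_k\le(1-c/k)\,d_{k-1}+b/k^2\qquad\text{for }k\ge K.\tag{4}$$

Choose $B\ge\max\{K^pd_{K-1},\ b/(c-p)\}$. Then $d_{k-1}\le B/k^p$ holds for $k=K$. If it holds for some $k\ge K$, then (4), $p\le1$, and Bernoulli's inequality $(1+1/k)^{-p}\ge1-p/k$ give

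$$d_k\le\frac B{k^p}\Big(1-\frac ck\Big)+\frac b{k^{p+1}}\le\frac B{k^p}\Big(1-\frac pk\Big)\le\frac B{(k+1)^p}.\qquad\square$$

**Proof of Theorem 1.** It suffices to show that $\bar g=\mathbf Eg$ is zero, since Theorem 2 then applies with $p=\min\{1,C\lambda\}$.

Because $x^\star$ is in the relative interior of $D$, we have $g=\nabla f(x^\star)$ almost surely, and this vector is parallel to the affine hull of $D$. So $y=x^\star-t\bar g$ is in the relative interior of $D$ for small $t>0$. Convexity and the Lipschitz bound give

$$f(y)-f(x^\star)\le\nabla f(y)^T(y-x^\star)\le-t\,g^T\bar g+t^2\widetilde L\|\bar g\|^2.$$

Taking expectations, $0\le F(y)-F(x^\star)\le-t(1-t\,\mathbf E\widetilde L)\|\bar g\|^2$. For small $t$ this forces $\bar g=0$. $\square$

## B Non-asymptotic results

**Proof of Theorem 3.** Lemma 1 with the zero matrix gives $d_k\le d_{k-1}+\sigma^2\alpha_k^2$. So $d_k\le d_0+b$ for all $k$, where $b=2\sigma^2C^2$.

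Take $p=1$, $c=3C\lambda/2$, and $K=\lceil16CR^2/\lambda\rceil$. Then (3) implies (4), and $K\ge\max\{c,2\}$ because $R\ge\lambda$ and $C\lambda\ge1$. Since $c-1\ge1/2$, the choice $B=K(d_0+b)$ is admissible in the induction of Section A. This proves the bound for $k\ge K-1$. For smaller $k$, it follows from $d_k\le B/K$. $\square$

**Proof of Lemma 2.** Let $u=x-y$, $v=Tx-Ty$, and $A=I+\alpha M$. By (1) and (2), $v^TAv\le u^Tv$. Therefore

$$\|v\|^2\le v^TAv\le2u^Tv-v^TAv\le u^TA^{-1}u\le\|u\|\,\|A^{-1}u\|,$$

where the third inequality is $(u-Av)^TA^{-1}(u-Av)\ge0$. By Jensen's inequality,

$$\mathbf E\|A^{-1}u\|\le\big(\mathbf E\|A^{-1}u\|^2\big)^{1/2}\le\gamma(\alpha)\|u\|.\qquad\square$$

**Proof of Theorem 4.** By (1), $x^\star=T(x^\star+\alpha g)$. So Lemma 2 with the zero matrix gives $\|Tx^\star-x^\star\|\le\alpha\|g\|$. As in [RB14], we apply the triangle inequality through $Tx^\star$. With Lemma 2 and Jensen's inequality, this gives

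$$\mathbf E\|x_k-x^\star\|\le\gamma^{1/2}(\alpha_k)\,\mathbf E\|x_{k-1}-x^\star\|+\alpha_k\sigma_1.$$

Iterating with $\gamma\le1$ proves the first bound.

For a unit vector $u$, we have $u^T(I+\alpha M)^{-2}u\le1$, with equality only if $Mu=0$. If $\lambda>0$, then $Mu\ne0$ with positive probability. Taking $u$ to be a top eigenvector of $\mathbf E(I+\alpha M)^{-2}$ shows $\gamma(\alpha)<1$. Summing the geometric series proves the second bound. $\square$

## C Counter example

**Example 1.** *Theorem 2 admits no exponent above $\min\{1,2C\lambda\}$, and the rate $\mathcal O(1/k)$ can fail when $C\lambda=1/2$.*

Let $n=1$ and $f(x)=\lambda x^2/2+\xi x$, where $\xi=\pm\sigma$ with equal probability and $\sigma>0$. Then $x^\star=0$, $M=\lambda$, and

$$d_k=\frac{d_{k-1}+\sigma^2\alpha_k^2}{(1+\lambda\alpha_k)^2}.$$

Since $\sum_{j=i}^k1/j\le1+\log(k/i)$, we have $\prod_{j=i}^k(1+C\lambda/j)^{-2}\ge(i/(ek))^{2C\lambda}$. Unrolling the recursion gives

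$$d_k\ge\frac{\sigma^2C^2}{(ek)^{2C\lambda}}\sum_{i=1}^ki^{2C\lambda-2}.$$

The right side has order $1/k$, $\log k/k$, or $1/k^{2C\lambda}$, according as $2C\lambda$ is greater than, equal to, or less than $1$.
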